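# Random walks on concept lattices: exact spectrum and polynomial coupling time in the congruence-uniform case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VKF method of knowledge extraction generates hypotheses by running two coupled random walks on a concept lattice until they meet. We determine all formal contexts for which the eigenvalues of the walk are linear functions of the probabilities assigned to objects and attributes. They are exactly the contexts with a congruence-uniform concept lattice. This class contains distributive lattices, Tamari lattices and weak orders, and it can be recognized in polynomial time. For such contexts we express every eigenvalue through rowmotion and read the spectral gap off the table. We also bound the mean length of a trajectory by $N^2/4$, where $N$ is the total number of objects and attributes. No negated attributes are needed. Polynomial bounds hold for modular and congruence-normal lattices as well. They do not extend to semidistributive lattices, where the mean length can be $2^{\Omega(N)}$.

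**Keywords**

concept lattice, coupling Markov chain, spectrum, congruence-uniform lattice, rowmotion

## 1. Introduction

In the JSM-method of V.K. Finn [1], candidate causes of a target property are similarities of training examples. S.O. Kuznetsov [2] treated these candidates as concepts in the sense of Formal Concept Analysis (FCA) [3]. A context can have exponentially many concepts, so D.V. Vinogradov [4] proposed to sample them. His VKF method walks through the concept lattice by joining with random objects and meeting with random attributes. One walk starts at the bottom and another at the top, and the concept where they meet is returned.

Polynomially many such concepts suffice to predict all $\varepsilon$-important test objects [5]. The cost of the method therefore depends on the length of one trajectory. Vinogradov estimated it for Boolean algebras and linear orders [6]. In [7] he proved a polynomial bound for contexts that contain the negation of every attribute. That paper leaves open both the mean length and the mixing time for contexts without added negations.

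We show how these quantities depend on the structure of the lattice. The main result, Theorem 1, says that the eigenvalues of the walk are linear in the probabilities of objects and attributes *if and only if* the lattice is congruence-uniform. In that case each concept $x$ contributes one eigenvalue. For uniform selection it is

$$\lambda_x=\frac{|\text{intent of }x|+|\text{extent of }\operatorname{Row}(x)|}{|G|+|M|}, \tag{1}$$

where $\operatorname{Row}$ is rowmotion. The same lattices are exactly those on which the order of recurring choices has no influence on termination.

Congruence-uniform lattices are a classical class [8, 9]. They include all finite distributive lattices, the weak orders of finite Coxeter groups [10] and the Tamari lattices [11]. For their contexts Theorem 2 gives the exact spectral gap and a quadratic bound on the mean length of a trajectory. Theorem 3 gives a bound for arbitrary contexts, which is polynomial for congruence-normal lattices, and a sharp bound for modular lattices.

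Formula (1) makes sense on the larger class of semidistributive lattices, so one might expect the walk to be fast there too. Theorem 4 shows that it can be exponentially slow.

The closest earlier results on spectra concern walks driven by semigroups. Linear eigenvalues were found for hyperplane arrangements by Bidigare, Hanlon and Rockmore [12] and for left regular bands by Brown [13]. Steinberg [14] extended the approach to semigroups with triangularizable representations. On a distributive lattice our operations generate a left regular band, so that case falls under Brown's theory. Our contribution is to identify the full class of lattices and to compute the spectrum on it. The rowmotion Markov chains of Defant, Li and Nestoridi [15] are different chains: there rowmotion defines the steps, whereas here it appears only in the answer.

## 2. Background

### 2.1. Definitions and facts from FCA and lattice theory

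Let $(G,M,I)$ be a finite context and $L$ its concept lattice, with bottom $\bot$ and top $\top\ne\bot$. Inside lattice expressions an object $g$ stands for the concept $(\{g\}'',\{g\}')$, and an attribute $m$ for $(\{m\}',\{m\}'')$. Thus $gIm$ means $g\le m$. Every concept is the join of its extent and the meet of its intent.

A **zero** is a pair $(g,m)$ with $g\not\le m$. If $x\not\le y$, there is a zero $(g,m)$ with $g\le x$ and $y\le m$.

Let $\mathcal J$ and $\mathcal M$ be the sets of join-irreducible and meet-irreducible elements. We write $j_*$ for the lower cover of $j\in\mathcal J$ and $m^*$ for the upper cover of $m\in\mathcal M$. All elements of $\mathcal J$ occur as objects, and all elements of $\mathcal M$ as attributes. The context $(\mathcal J,\mathcal M,\le)$ is called **reduced**. Arbitrary elements of $L$, with repetitions, can be added as further objects or attributes without changing the lattice.

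The **arrow graph** has vertex set $\mathcal J\sqcup\mathcal M$. Its arcs join only pairs with $j\not\le m$, according to the rule

$$j\to m\ \text{ if } j\le m^*,\qquad m\to j\ \text{ if } j_*\le m .$$

A pair joined in both directions is a **double arrow**. A **component** is a strongly connected component of this graph. The graph can be computed in polynomial time by comparing rows and columns of the table.

The lattice is **congruence-uniform** if every component consists of one double arrow. It is **congruence-normal** if $j\not\le m$ whenever $j$ and $m$ lie in the same component. These agree with the usual notions, because components correspond to join-irreducible congruences [3, 16]. The two classes are generated from the one-element lattice by doubling intervals and convex sets, respectively [8, 16].

The lattice is **semidistributive** if $x\vee y=x\vee z$ implies $x\vee(y\wedge z)=x\vee y$, and dually. We use the following standard criterion [9, Chapter II].

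**Proposition 1.** *A finite lattice is semidistributive if and only if every vertex of its arrow graph lies on exactly one double arrow. In particular, congruence-uniform lattices are semidistributive.*

In a semidistributive lattice, for every cover $c\prec x$ there is a greatest element $\kappa(c,x)$ among those $u$ with $u\wedge x=c$. **Rowmotion** (the map $\kappa$ of [17]) is

$$\operatorname{Row}(x)=\bigwedge_{c\prec x}\kappa(c,x),\qquad \operatorname{Row}(\bot)=\top .$$

### 2.2. The random walk and its coupling

The elements of $G\sqcup M$ are called **letters**, and $N=|G|+|M|$. Letters act on concepts by the Close-by-One operations

$$xg=x\vee g,\qquad xm=x\wedge m .$$

Words act from left to right, and all these maps preserve order. The algorithm of [4, 7] is the following.

> $x:=\bot$; $y:=\top$;
>
> **while** $x\ne y$ **do** choose a letter $\ell$ uniformly at random; $x:=x\ell$; $y:=y\ell$; **end**
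>
> **return** $x$

**Algorithm 1:** The coupling chain

Let $T$ be the number of iterations. By monotonicity, the first $T$ letters send all concepts to the same concept.

For weights $p=(p_\ell)$ define the $L\times L$ matrix

$$Q(p)_{xy}=\sum_{\ell:\ x\ell=y}p_\ell .$$

With $p_\ell=1/N$ this is the transition matrix $P$ of a single walk, which is irreducible and aperiodic. Let $t_{\rm mix}$ be its mixing time to total variation distance $1/4$. The coupling inequality and the converse bound of Propp and Wilson for monotone chains [18] give

$$t_{\rm mix}\le4\,\mathbb ET,\qquad \mathbb ET=O(t_{\rm mix}\log N). \tag{2}$$

**Example 1.** The pentagon has elements $\bot<u<v<\top$ and $\bot<z<\top$. Its reduced context is

| | $u$ | $v$ | $z$ |
|---|---|---|---|
| $u$ | 1 | 1 | 0 |
| $v$ | 0 | 1 | 0 |
| $z$ | 0 | 0 | 1 |

The components are the double arrows $(u,z)$, $(v,u)$ and $(z,v)$, so the pentagon is congruence-uniform. Rowmotion exchanges $\bot$ and $\top$, and sends $u\mapsto z\mapsto v\mapsto u$.

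## 3. Technical Tools

A vertex $j\in\mathcal J$ is **active** in a concept $x$ if $j\le x$. A vertex $m\in\mathcal M$ is active if $x\le m$.

**Lemma 1.** *A vertex is active if and only if none of its out-neighbours is active. Every vertex lies on a double arrow.*

*Proof.* The two ends of an arc cannot both be active. Suppose $j\not\le x$, and choose a maximal $m\ge x$ with $j\not\le m$. Every element strictly above $m$ lies above $j$. Hence $m\in\mathcal M$ and $j\le m^*$, so $m$ is an active out-neighbour of $j$. For $x=j_*$ this produces a double arrow. The argument for $\mathcal M$ is dual. □

Two concepts **agree** on a set of vertices if the same vertices of that set are active in both. A set of vertices is **closed** if no arc leaves it.

**Lemma 2.** *If $x$ and $y$ agree on a closed set $U$, then so do $x\ell$ and $y\ell$ for every letter $\ell$.*

*Proof.* A vertex $m\in\mathcal M$ is active in $x\vee g$ exactly when it is active in $x$ and $g\le m$. So $xg$ and $yg$ agree on $U\cap\mathcal M$, and by Lemma 1 they agree on $U$. Attributes are treated dually. □

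An object $g_1$ **hits** a zero $(g,m)$ if $g_1\not\le m$. An attribute $m_1$ hits it if $g\not\le m_1$. For a set $S$ of letters, let $a(S)$ be the join of its objects and $b(S)$ the meet of its attributes. A **sorted word** of $S$ lists its objects and then its attributes. It acts by $x\mapsto(x\vee a(S))\wedge b(S)$.

**Lemma 3.** *Let $U$ be closed, and let $C$ be a component such that $U\cup C$ is closed. Suppose that every zero $(j,m)$ with $j,m\in C$ is hit by a letter of $S$. If $x,y$ agree on $U$ and $w$ is a sorted word of $S$, then $xw,yw$ agree on $U\cup C$.*

*Proof.* Agreement on $U$ persists by Lemma 2. Let $j\in C\cap\mathcal J$. If $j\not\le b(S)$, then $j$ is inactive in both results.

Otherwise every arc from $j$ inside $C$ is a zero hit by an object of $S$. After the objects have been applied, the heads of these arcs are inactive in both concepts. The other out-neighbours of $j$ lie in $U$, so the two concepts agree on $j$ by Lemma 1. The attributes of $S$ do not change whether $j$ is active.

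Thus $xw,yw$ agree on $C\cap\mathcal J$, and Lemma 1 gives agreement on $C\cap\mathcal M$. □

Call $S$ **sufficient** if $b(S)\le a(S)$. This is equivalent to saying that every zero is hit by a letter of $S$.

**Lemma 4.** *A sorted word of a sufficient set acts as a constant map. Conversely, Algorithm 1 cannot stop before every zero has been hit.*

*Proof.* In the first case the constant value is $b(S)$. While a zero $(g,m)$ has not been hit, the upper concept stays above $g$ and the lower concept stays below $m$. So they differ. □

The **level** of a component is the largest number of components met by a directed path starting in it. Let $U_i$ be the union of the components of level at most $i$, with $U_0=\emptyset$. The set $U_i$ is closed, and so is $U_{i-1}\cup C$ for each component $C$ of level $i$.

We shall compute traces by counting fixed points. Let $\operatorname{fix}(w)$ be the number of concepts fixed by a word $w$. An order-preserving map of a finite interval into itself has a fixed point, obtained by iterating from the least element.

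**Lemma 5.** *Let $L$ be congruence-uniform. Let $w$ be a word with set of letters $S$, and put $a=a(S)$, $b=b(S)$. Then $\operatorname{fix}(w)=|F(a,b)|$, where*

$$F(a,b)=\{z\in L:(z\vee a)\wedge b=z\}.$$

*Proof.* We first prove:

$$\text{if } v\le u \text{ are fixed by } w \text{ and } u\wedge b\le v\vee a, \text{ then } u=v. \tag{3}$$

Assume inductively that $u,v$ agree on $U_{i-1}$, and let $\{j,m\}$ be a component of level $i$. If a letter of $w$ hits $(j,m)$, then $u=uw$ and $v=vw$ agree on this component by Lemmas 2 and 3.

Otherwise $j\le b$ and $a\le m$. By Lemma 1, agreement on one of $j,m$ implies agreement on the other. A disagreement would therefore give $j\le u$ and $v\le m$. Then $j\le u\wedge b\le v\vee a\le m$, which is false. So $u,v$ agree on $U_i$, and (3) follows by induction.

For every $z\le b$, the interval $[z,z\vee a]$ is invariant under all letters of $S$. If $z\in F(a,b)$, every element $u$ of this interval satisfies $u\wedge b=z$. Hence each $z\in F(a,b)$ equals $u\wedge b$ for some fixed point $u$.

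Now let $u$ be any fixed point and put $z=u\wedge b$. The sequence $z\le zw\le zw^2\le\cdots$ ends at a fixed point $v$ with $z\le v\le u$. By (3), $u=v$. Thus $u$ is determined by $z$.

Dually, iteration from $u\vee a$ ends at a fixed point $v'\ge u$ in the interval $[(u\vee a)\wedge b,\ u\vee a]$. By (3), $v'=u$. Consequently

$$z\le(z\vee a)\wedge b\le(u\vee a)\wedge b\le u\wedge b=z,$$

so $z\in F(a,b)$. Therefore $u\mapsto u\wedge b$ is a bijection from the fixed points onto $F(a,b)$. □

**Lemma 6.** *In a finite semidistributive lattice,*

$$|F(a,b)|=|\{x: x\le b,\ a\le\operatorname{Row}(x)\}| .$$

*Proof.* The map $z\mapsto z\vee a$ is a bijection from $F(a,b)$ onto $Y=\{z\vee a:z\le b\}$, with inverse $y\mapsto y\wedge b$.

By semidistributivity, every nonempty fibre $\{z\in L:z\vee a=y\}$ has a least element. This element lies below $b$ exactly when $y\in Y$. So $|Y|$ counts the elements $x\le b$ that are least in their fibres.

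An element $x$ is least in its fibre exactly when $x\not\le c\vee a$ for all $c\prec x$. For a given $c$ this says $(c\vee a)\wedge x=c$, which is equivalent to $a\le\kappa(c,x)$. Taking all $c$ gives $a\le\operatorname{Row}(x)$. □

The next lemma shows that Lemma 5 fails on every other lattice.

**Lemma 7.** *If $L$ is not congruence-uniform, there is a word with a sufficient set of letters and at least two fixed points.*

*Proof.* Some component $C$ has at least three vertices. Take a closed walk through all of them and read it backwards. We obtain $m_0,j_1,m_1,\dots,j_r,m_r=m_0$ with arcs $m_i\to j_i\to m_{i-1}$. Put

$$\varphi_i(x)=(x\wedge j_i)\vee m_i .$$

If $x\le m_{i-1}$, then $x\wedge j_i\le(j_i)_*\le m_i$, so $\varphi_i(x)=m_i$. If $x\ge m_{i-1}^*$, then $x\ge j_i$, so $\varphi_i(x)=j_i\vee m_i\ge m_i^*$.

The map $\varphi_i$ is realized by the attributes above $j_i$ followed by the objects below $m_i$. Let $w$ be the concatenation of these words for $i=1,\dots,r$. It preserves the disjoint intervals $[\bot,m_0]$ and $[m_0^*,\top]$, so it has two fixed points.

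For the letters of $w$ we have $a=\bigvee m_i$ and $b=\bigwedge j_i$. If the $j_i$ are not all equal, then $b<j_i$ for some $i$, and $b\le(j_i)_*\le m_i\le a$. Otherwise the $m_i$ are not all equal. Then $m_{i-1}<a$ for some $i$, and $b\le j_i\le m_{i-1}^*\le a$. In both cases the set of letters is sufficient. □

## 4. Main results

### 4.1. The spectrum

**Theorem 1.** *For a context with concept lattice $L$ the following are equivalent.*

*(a) $L$ is congruence-uniform.*

*(b) Algorithm 1 stops on every infinite sequence of letters in which the letters occurring infinitely often form a sufficient set.*

*(c) The polynomial $\det(t\,\mathrm{Id}-Q(p))$ is a product of linear forms in $t$ and $p$.*

*(d) For every context obtained from the given one by repeating rows and columns, all eigenvalues of $P$ are rational.*

*If these conditions hold, the eigenvalues of $Q(p)$, with multiplicities, are*

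$$\lambda_x(p)=\sum_{m\in M:\ x\le m}p_m+\sum_{g\in G:\ g\le\operatorname{Row}(x)}p_g,\qquad x\in L. \tag{4}$$

*Proof.* Write $p^w$ for the product of the weights of the letters of $w$. In any context,

$$\operatorname{tr}Q(p)^r=\sum_{|w|=r}p^w\operatorname{fix}(w). \tag{5}$$

*(a) implies (4), (c) and (d).* Let $S_x$ be the set of letters appearing in the sum (4). By Lemmas 5 and 6, $\operatorname{fix}(w)$ is the number of $x$ such that all letters of $w$ lie in $S_x$. So (5) becomes $\operatorname{tr}Q(p)^r=\sum_x\lambda_x(p)^r$ for all $r\ge1$. Power sums determine the eigenvalues, which proves (4). Statements (c) and (d) follow.

*(d) implies (c).* Up to normalization, repeating rows and columns amounts to choosing positive integer weights. The characteristic polynomial is homogeneous and monic in $t$, and its irreducible factors over $\mathbb Q$ can be taken to be so as well. By Hilbert's irreducibility theorem [19, Chapter 3], each factor remains irreducible in $t$ for some positive integer values of $p$. By (d), each factor has degree one.

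*(c) implies (a).* Let the eigenvalues be linear forms $\lambda_i(p)$. Each letter acts by an idempotent matrix, so all coefficients of these forms are $0$ or $1$. Thus $\lambda_i(p)=\sum_{\ell\in S_i}p_\ell$ for some sets $S_i$.

Suppose that (a) fails. Take the word $w$ from Lemma 7, let $S$ be its set of letters, and put $\nu=|\{i:S\subseteq S_i\}|$. Compare the coefficients of the monomial $p^w$ in (5). This shows that the average of $\operatorname{fix}$ over all rearrangements of $w$ equals $\nu$. Each rearrangement has a fixed point and $w$ has two, so $\nu>1$.

Now let $p$ be the uniform distribution on $S$ and let $r\to\infty$. The left side of (5) tends to $\nu$. With probability tending to one, a long random word contains a sorted word of $S$ as a consecutive block. It is then a constant map by Lemma 4. So the right side tends to $1$, a contradiction.

*(a) is equivalent to (b).* Assume (a), and suppose that two concepts agree on $U_{i-1}$. A word with a sufficient set of letters hits every double arrow. By Lemmas 2 and 3, the concepts agree on $U_i$ after this word. A sequence as in (b) contains arbitrarily many such words in succession, so the algorithm stops. If (a) fails, the sequence $www\cdots$ from Lemma 7 violates (b). □

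The theorem also gives a description of these lattices that does not mention random walks. Let $Z_{xy}=1$ if $x\le y$, and $Z_{xy}=0$ otherwise. The **Coxeter matrix** of $L$ is $-(Z^{\mathsf T})^{-1}Z$. A related matrix characterization of semidistributive lattices, through Bruhat decomposition, appears in [20].

**Corollary 1.** *A finite lattice is congruence-uniform if and only if its Coxeter matrix can be made triangular by permuting rows and columns independently.*

*Proof.* Let letters act on functions $f:L\to\mathbb C$ by $f\mapsto f(\,\cdot\,\ell)$. The columns of $Z^{\mathsf T}$ are the indicators of the sets $[x,\top]$. They are joint eigenvectors of the attributes, with distinct joint eigenvalues. The columns of $Z$ play the same role for the objects.

A subspace is therefore invariant under all letters exactly when it is spanned both by some columns of $Z^{\mathsf T}$ and by some columns of $Z$. So the stated condition is equivalent to simultaneous triangularizability of the letters, and this implies (c).

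Conversely, under (a) Lemma 5 shows that the trace of a word does not change when its letters are permuted. In characteristic zero this implies simultaneous triangularizability [21]. □

**Example 2.** For the context of Example 1, formula (1) gives the spectrum $1,\frac12,\frac12,\frac13,0$. The five-element lattice with three atoms is not congruence-uniform. If every object of its reduced context is taken twice, then $(3\pm\sqrt{33})/18$ are eigenvalues of $P$.

### 4.2. The length of trajectories

Define

$$\gamma=\frac1N\min_{(g,m)\notin I}\big(\text{number of zeros in row }g+\text{number of zeros in column }m\big).$$

This is the least probability with which a random letter hits a given zero, and $\gamma\ge2/N$. Write $H_r=1+\frac12+\dots+\frac1r$.

**Theorem 2.** *Let $L$ be congruence-uniform, with $n=|\mathcal J|$ components on $d$ levels. Then the second largest eigenvalue of $P$ is exactly $1-\gamma$, and*

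$$\frac1\gamma\ \le\ \mathbb ET\ \le\ \frac{d\,(1+\ln(n/d))}{\gamma}\ \le\ \frac{nN}{2}\ \le\ \frac{N^2}4 .$$

*In particular, $t_{\rm mix}\le N^2$.*

*Proof.* We have $\lambda_\bot=1$. If $x\ne\bot$, then $x\not\le\operatorname{Row}(x)$, so there is a zero $(g,m)$ with $g\le x$ and $\operatorname{Row}(x)\le m$. No letter counted in $\lambda_x$ hits it. Hence $\lambda_x\le1-\gamma$.

Conversely, let $(g,m)$ be a zero attaining $\gamma$. Choose a minimal $j\le g$ with $j\not\le m$. Then $j\in\mathcal J$ and $m\wedge j=j_*$, so $m\le\operatorname{Row}(j)$. Every letter that does not hit $(g,m)$ is counted in $\lambda_j$. Hence $\lambda_j\ge1-\gamma$.

The lower bound on $\mathbb ET$ follows from Lemma 4. For the upper bound, suppose that the two concepts agree on $U_{i-1}$, and let level $i$ contain $n_i$ double arrows. By Lemmas 2 and 3, the concepts agree on $U_i$ once each of these has been hit.

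We estimate this waiting time by Matthews' method [22]. Put the $n_i$ double arrows in an independent random order. The $r$-th is first hit strictly later than all the preceding ones with probability at most $1/r$. In that case the mean additional wait is at most $1/\gamma$. Summing over $r$ and over the levels gives

$$\mathbb ET\le\frac1\gamma\sum_{i=1}^dH_{n_i}\le\frac{d(1+\ln(n/d))}{\gamma},$$

by concavity of the logarithm. Finally, $d(1+\ln(n/d))\le n\le N/2$. The bound on $t_{\rm mix}$ follows from (2). □

**Example 3.** In the reduced context of a Tamari lattice, objects and attributes are the intervals of $\{1,\dots,r\}$, so $N=r(r+1)$. The pair $([i,j],[i',j'])$ is a zero when $i\le i'\le j\le j'$. Put $h=j-i'+1$. The row and column of this zero contain at least $h(r-j+1)+hi'=h(r+2-h)\ge r+1$ zeros, with equality when both intervals are the same singleton. Hence the spectral gap is exactly $1/r$.

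Lemma 3 is also useful when the spectrum is not linear. For a component $C$, let $\tau(C)$ be the least number of letters that together hit all zeros inside $C$.

**Theorem 3.** *For every context, $\mathbb ET\le\sum_CN^{\tau(C)}$. If $L$ is congruence-normal, then $\mathbb ET\le N^2/2$. If $L$ is modular of height $h$, then $\mathbb ET\le\frac N2H_h$, with equality for the reduced context of a Boolean algebra.*

*Proof.* Order the components so that each initial union is closed, and apply Lemma 3 to them in turn. The mean waiting time for a prescribed word of $\tau$ distinct letters is $N^\tau$, since such a word has no self-overlap. This proves the first bound.

In a congruence-normal lattice, any $j\in C\cap\mathcal J$ hits all zeros inside $C$. So $\tau(C)=1$, and there are at most $N/2$ components.

Let $L$ be modular with rank function $\rho$, and put $\Delta=\rho(y)-\rho(x)$ for the current pair $x\le y$. For any $z\in L$,

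$$\big(\rho(y\vee z)-\rho(x\vee z)\big)+\big(\rho(y\wedge z)-\rho(x\wedge z)\big)=\Delta .$$

Both terms are nonnegative, so no letter increases $\Delta$. Each step of a maximal chain from $x$ to $y$ enlarges the extent. Hence at least $\Delta$ objects lie below $y$ and not below $x$, and each of them decreases $\Delta$. Dually, so do at least $\Delta$ attributes. Thus $\mathbb ET\le\sum_{\Delta=1}^hN/(2\Delta)$.

For the reduced context of a Boolean algebra, $N=2h$ and $T$ is the time to collect $h$ coupons, whose mean is $hH_h$. □

In the dichotomized contexts of [7], an attribute and its negation together hit all zeros. These contexts therefore have $\tau(C)\le2$ for every component.

### 4.3. Semidistributive lattices

In a semidistributive lattice the double arrows still form a perfect matching. The only new feature is that the remaining arcs may close cycles through them. This is enough to make the walk exponentially slow.

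**Theorem 4.** *There are a constant $c>0$ and reduced contexts with arbitrarily large $N$ whose concept lattices are semidistributive and for which $\mathbb ET\ge2^{cN}$ and $t_{\rm mix}\ge2^{cN}$.*

*Proof.* We build a memory of $k$ unreliable cells that restore one another, following the idea of von Neumann [23]. The lattice is described by two orders, as in the factorization systems of Reading, Speyer and Thomas [24]. Let $k$ be large and divisible by $4$.

*Step 1: restoring formulas.* Fix a large constant $s$. For $1\le i\le k$ and $1\le h\le3^s$, let $K_{ih}$ consist of $s$ independent uniform samples from $\{1,\dots,k\}$. For $X\in\{0,1\}^k$ put

$$f_i(X)=\bigwedge_h\ \bigvee_{i'\in K_{ih}}X_{i'} .$$

If $X$ has at most $0.55k$ ones, then $\mathbb P[f_i(X)=1]\le\exp(-1.35^s)$. If it has at least $0.7k$ ones, then $\mathbb P[f_i(X)=0]\le0.9^s$. Let $\epsilon$ be the larger bound, and choose $s$ so that $4\epsilon^{1/1000}<1$. A union bound over $X$ and over sets of indices lets us fix the $K_{ih}$ so that, for every $X$,

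$$\begin{aligned}|X|\le0.55k&\ \Longrightarrow\ |\{i:f_i(X)=1\}|\le k/1000,\\ |X|\ge0.7k&\ \Longrightarrow\ |\{i:f_i(X)=0\}|\le k/1000.\end{aligned} \tag{6}$$

*Step 2: the lattice.* Take symbols $\mathsf a_i,\mathsf b_i,\mathsf c_i,\mathsf d_{ih},\mathsf e_i$ and one further symbol $\mathsf r$. Let $\hookrightarrow$ and $\twoheadrightarrow$ be the transitive closures of

$$\mathsf a_i\hookrightarrow\mathsf b_i\hookrightarrow\mathsf c_i,\qquad \mathsf c_{i'}\hookrightarrow\mathsf d_{ih}\quad(i'\in K_{ih}),$$

$$\mathsf c_i\twoheadrightarrow\mathsf d_{ih}\twoheadrightarrow\mathsf e_i,\qquad \mathsf b_i\twoheadrightarrow\mathsf r .$$

Each symbol $\sigma$ gives an object $g(\sigma)$ and an attribute $m(\sigma)$. The pair $(g(\sigma),m(\sigma'))$ is a zero exactly when $\sigma=\sigma'$, $\sigma\hookrightarrow\sigma'$ or $\sigma\twoheadrightarrow\sigma'$. Both relations go forward in the alphabet, so the rows are distinct and the columns are distinct.

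No target of $\twoheadrightarrow$ is a source of $\hookrightarrow$. Comparing rows and columns therefore gives

$$\sigma\twoheadrightarrow\sigma'\ \Longrightarrow\ g(\sigma')<g(\sigma),\qquad \sigma\hookrightarrow\sigma'\ \Longrightarrow\ m(\sigma')<m(\sigma). \tag{7}$$

Suppose that $(g(\sigma),m(\sigma'))$ is a double arrow. If $\sigma\twoheadrightarrow\sigma'$, then $g(\sigma')\le g(\sigma)_*\le m(\sigma')$, which is false. The case $\sigma\hookrightarrow\sigma'$ is excluded dually. Hence $\sigma=\sigma'$, and the lattice is semidistributive by Lemma 1 and Proposition 1.

In a concept $x$, call $\sigma$ **on** if $g(\sigma)\le x$ and **off** if $x\le m(\sigma)$. A symbol cannot be both, but it may be neither. By (7):

- $\sigma$ is on exactly when neither $\sigma$ nor any of its $\twoheadrightarrow$-successors is off.
- $\sigma$ is off exactly when neither $\sigma$ nor any of its $\hookrightarrow$-predecessors is on.

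A join removes the status "off" exactly at the zeros of its row. It creates no new "off" and preserves "on". Meets behave dually.

*Step 3: the letters.* Call the letters defined so far **stray**. For a large constant $R$, add the following letters, which do not change the lattice.

| Kind | Letter | Copies |
|---|---|---|
| fast | object $g^+=g(\mathsf r)\vee\bigvee_ig(\mathsf e_i)$ | $R^3k$ |
| fast | attribute $m^-=m(\mathsf r)$ | $R^2k$ |
| slow | object $g_i=g(\mathsf a_i)$ | $R$ for each $i$ |
| slow | attribute $m_i=m(\mathsf a_i)\wedge m(\mathsf e_i)$ | $R$ for each $i$ |

There are $O(k)$ letters in total. We distinguish three mutually exclusive **modes** of cell $i$:

- **armed**: $\mathsf a_i$ is on;
- **high**: $\mathsf b_i$ is off and $\mathsf c_i$ is on;
- **low**: $\mathsf c_i$ is off.

The letter $g^+$ removes "off" only from $\mathsf r$ and the $\mathsf e_i$. The letter $m^-$ removes "on" only from $\mathsf r$ and the $\mathsf b_i$. So fast letters preserve modes. A slow letter can destroy the mode of its own cell only. A stray letter can destroy the modes of at most $s+1$ cells, the extreme case being $m(\mathsf d_{ih})$.

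After $m^-$, every cell has a mode. Indeed, $\mathsf b_i$ is not on. If $\mathsf a_i$ is not on either, then $\mathsf b_i$ is off, and $\mathsf c_i$ is off unless it is on.

Call a concept **quiet** if all cells have modes and $\mathsf r$ is on. The word $m^-g^+$ makes every concept quiet. In a quiet concept put $X_i=0$ if cell $i$ is low, and $X_i=1$ otherwise.

*Step 4: rounds.* Cut the random sequence into **rounds**. A round ends as soon as it contains a letter that is not fast and its last two letters are $m^-g^+$. Rounds are independent and identically distributed. A round is **regular** if it has exactly one non-fast letter, and that letter is slow, is not immediately preceded by $m^-$, and is immediately followed by $g^+$.

Start a regular round in a quiet concept. The concept is quiet, with the same modes, just before the slow letter. The round changes only the cell $i$ of that letter, as follows.

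1. The letter $g_i$ makes the cell armed.
2. If the cell is not armed, $m_i$ makes it low.
3. If the cell is armed, $m_i$ makes it high when $f_i(X)=1$ and low otherwise.

The first rule is immediate. In the second case $\mathsf b_i$ is off, so neither $\mathsf a_i$ nor $\mathsf b_i$ is on. After $m_i$ the symbol $\mathsf c_i$ is not on either, so it is off.

In the third case $\mathsf b_i$ is on, because neither it nor $\mathsf r$ is off. The letter $m_i$ removes "on" from $\mathsf a_i,\mathsf c_i,\mathsf e_i$ and all $\mathsf d_{ih}$, and makes $\mathsf a_i$ off. It leaves $\mathsf b_i$ on, so $\mathsf c_i$ is not off. At this moment $\mathsf d_{ih}$ is off exactly when $X_{i'}=0$ for all $i'\in K_{ih}$. The next letter $g^+$ removes "off" from $\mathsf e_i$, after which $\mathsf c_i$ is on exactly when $f_i(X)=1$. Further copies of $g^+$ do nothing. The first $m^-$ then makes $\mathsf b_i$ off and gives the stated mode.

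Let $D$ be the number of non-fast letters in a round. The following estimates are uniform in $k$. The letter $g^+$ has probability $1-O(1/R)$, the letter $m^-$ has probability $\Theta(1/R)$, and non-fast letters have total probability $O(1/R^2)$. A non-fast letter is stray with conditional probability $O(1/R)$.

Split the letters after a non-fast letter into consecutive pairs. Then another non-fast letter precedes the end of the round with probability $O(1/R)$. Hence $D$ has a geometric tail with ratio $O(1/R)$, and

$$\mathbb E[D\cdot\mathbf 1_{\text{round is not regular}}]=O(1/R).$$

Any round changes the modes of at most $(s+1)D$ cells. In a regular round the slow letter is uniform among its $2k$ possibilities.

*Step 5: two stable regions.* Let $\Phi$ and $\Psi$ be the numbers of armed and high cells. For $R$ large enough, their expected changes in one round are, up to errors of at most $0.001$,

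$$\frac12-\frac\Phi k\qquad\text{and}\qquad \frac{|\{i\text{ armed}:f_i(X)=1\}|}{2k}-\frac\Psi k . \tag{8}$$

For $\psi\in\{0,\frac14\}$ let $B_\psi$ be the set of quiet concepts with

$$|\Phi-k/2|\le0.02k,\qquad|\Psi-\psi k|\le0.02k .$$

In $B_0$ we have $|X|=\Phi+\Psi\le0.54k$, and in $B_{1/4}$ we have $|X|\ge0.71k$. By (6) and (8), inside $B_\psi$ the expected changes differ from $\frac12-\Phi/k$ and $\psi-\Psi/k$ by at most $0.012$.

Each region contains a concept with $\Phi=k/2$ and $\Psi=\psi k$. Take the join of $g^+$, the objects $g(\mathsf a_i)$ for $k/2$ cells, and the objects $g(\mathsf c_i)$ for $\psi k$ other cells. Start the walk there, and let $\xi$ be the first round that ends outside $B_\psi$.

We use an exponential drift estimate in the manner of Hajek [25]. Let $Y_t$ be the value after $t$ rounds of any one of the four quantities

$$\pm(\Phi-k/2)-0.015k,\qquad\pm(\Psi-\psi k)-0.015k .$$

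For $t<\xi$ and $Y_t\ge0$, the expected increment of $Y_t$ is at most $-0.003$. The increments are bounded by $(s+1)D$, which has a geometric tail. So there is a constant $\theta>0$ such that, for $t<\xi$, the conditional mean of $e^{\theta Y_{t+1}}$ is at most $e^{\theta Y_t}$ when $Y_t\ge0$, and at most $2$ when $Y_t<0$. Thus $\mathbb Ee^{\theta Y_{\min(t,\xi)}}\le1+2t$. At time $\xi$ one of the four quantities exceeds $0.005k$, so

$$\mathbb P[\xi\le t]\le4(1+2t)e^{-0.005\theta k}.$$

Drive the walks from $B_0$ and $B_{1/4}$ by the same letters. With probability at least $1/2$ they remain in these disjoint regions for $e^{\Omega(k)}$ rounds. Algorithm 1 cannot stop while they differ. Hence $\mathbb ET\ge e^{\Omega(k)}$.

*Step 6: passing to a reduced context.* Consider an object $a$ that is not part of the reduced context. Replace $L$ by

$$L'=\{(x,\delta)\in L\times\{0,1\}:\ \delta=0\text{ or }x\ge a\}.$$

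This is a sublattice of $L\times\{0,1\}$, so it is semidistributive. Its join-irreducibles are $(a,1)$ and the $(j,0)$ with $j\in\mathcal J$. Its meet-irreducibles are $(\top,0)$ and the greatest preimages of the elements of $\mathcal M$. Under projection to $L$, the letters of its reduced context therefore become the old reduced letters, the object $a$, and one letter acting as the identity.

Repeat this construction, or its dual, for every extra letter, choosing any preimage of that letter at each stage. We obtain a reduced context with a semidistributive lattice and $N=O(k)$. Its walk projects onto the previous walk with idle steps inserted. So again $\mathbb ET\ge e^{\Omega(k)}$. The bound on $t_{\rm mix}$ follows from (2). □

## 5. Conclusion

The walk of the VKF method has a linear spectrum exactly on congruence-uniform lattices. On these lattices rowmotion gives all eigenvalues, and counting zeros in rows and columns gives the spectral gap. Together with the bound on the number of hypotheses from [5], Theorems 2 and 3 make the method polynomial, in the sense of [7], for all contexts with congruence-normal or modular lattices. The training context does not have to be changed.

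Theorem 4 shows that semidistributivity cannot replace these assumptions. We have not characterized all contexts with polynomial running time. It also remains to determine how much of the factor $d$ in Theorem 2 is necessary.
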